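# A Short Proof of the Global Error Bound for the Riemannian DC Formulation of K-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-means clustering can be posed as an optimization problem over sparse matrices on a compact manifold. Xu, Jiang, Zhang, Liu, and So recently stated a global error bound for this problem: with $n$ samples and $K$ clusters, the distance from a point of the manifold to the feasible set is at most $8K\sqrt{nK}$ times a difference-of-convex (DC) residual. In this paper, we give a short, self-contained proof with the smaller constant $2\sqrt{nK}$. It rounds the given matrix directly to a cluster indicator matrix and uses only counting and the Cauchy–Schwarz inequality. Exactness of the DC penalty follows. One further counting step lowers the constant to $\sqrt{6n}$, which is optimal up to an absolute factor when $n\ge 2K$.

## 1. Introduction

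K-means clustering divides $n$ samples into $K$ groups so that the total squared deviation from the group means is as small as possible. Encoding a partition by its normalized indicator matrix brings the problem within reach of Riemannian optimization. The work [1] described these matrices by nonnegativity constraints on a submanifold of the Stiefel manifold, and the work [2] described them, up to column signs, by a cardinality constraint. More recently, Xu, Jiang, Zhang, Liu, and So [3] moved the cardinality constraint into the objective using the difference-of-convex (DC) penalty of [4]. Their model is equivalent to K-means because of a global error bound [3, Theorem 1], which is the subject of this paper. The arXiv text of [3] states this bound without proof, and we know of no published proof with which ours could be compared line by line.

Several related error bounds have been proved by rounding. The work [5, Section 3.1] treated nonnegative orthogonality constraints by keeping one entry in each row and normalizing the columns. The work [6, Theorem 5 and Corollary 1] obtained a bound for matrices whose columns are disjointly supported unit vectors, in terms of a row-wise DC residual. The work [7, Lemma 3.5] handled a cardinality constraint on the sphere. To reach the bound of [3] from the matrix results, one would still have to compare their residuals with a residual that ranks all $nK$ entries together. One would then have to round a second time to make each column constant on its support.

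*The main contribution of this paper is a direct proof of the error bound of [3], with a better constant, that needs neither an auxiliary error bound nor a second rounding.* The idea is to multiply each column of the matrix by its own sum. Every row then sums to one, so a row that is nearly zero outside one position is nearly one at that position.

We borrow three standard devices. The split into large and small residuals, together with the observation that a small residual leaves no column empty, follows [5]. Bounding the Euclidean norm of the discarded entries by the DC residual, and passing from $1-c$ to $1-c^2$ for a cosine $c$, both appear in [7]. The case of zero residual is the characterization of the feasible set in [2].

## 2. K-Means and Its DC Penalty Model

In this section, we fix the notation, which follows [3], and then state the error bound and its consequence for exact penalization.

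### 2.1. K-Means Formulation

Let $n\ge K\ge2$. We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the associated inner product. The symbols $\|\cdot\|_2$, $\|\cdot\|_1$, and $\|\cdot\|_0$ denote the spectral norm, the entrywise $\ell_1$ norm, and the number of nonzero entries. The $j$-th columns of matrices $X,U,P,E$ are $x_j,u_j,p_j,e_j$, and $\mathbf 1_n$ is the all-ones vector. Define

$$
\mathcal F=\{X\in\mathbb R^{n\times K}\mid X^\top X=I_K,\ XX^\top\mathbf 1_n=\mathbf 1_n\},\qquad
\mathcal X=\{X\in\mathcal F\mid \|X\|_0=n\}.
$$

For a data matrix $A\in\mathbb R^{n\times d}$, the formulation of K-means in [2] is

$$
\min_{X\in\mathcal X}\ f_{\rm km}(X):=-\langle AA^\top,XX^\top\rangle. \tag{1}
$$

Call $P\in\{0,1\}^{n\times K}$ an *assignment matrix* if it has exactly one $1$ in each row and no zero column. For such a $P$ and any choice of signs,

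$$
U=\big[\pm p_1/\|p_1\|,\ \ldots,\ \pm p_K/\|p_K\|\big]\in\mathcal X. \tag{2}
$$

Indeed, $U$ has orthonormal columns and $n$ nonzero entries, and $UU^\top\mathbf 1_n=\sum_jp_j=\mathbf 1_n$. In particular, $\mathcal X$ is nonempty.

### 2.2. DC Penalty Reformulation

Let $\|X\|_{[n]}$ be the sum of the $n$ largest absolute values of the entries of $X$, and put $r_{\rm DC}(X)=\|X\|_1-\|X\|_{[n]}$. A matrix in $\mathcal F$ has no zero row, so $\mathcal X$ is the zero set of $r_{\rm DC}$ in $\mathcal F$ and is therefore compact. The penalty model of [3] is

$$
\min_{X\in\mathcal F}\ f_{\rm km}(X)+\tau\,r_{\rm DC}(X). \tag{3}
$$

**Theorem 1 (Global error bound).** *For all $n\ge K\ge2$ and all $X\in\mathcal F$,*

$$
\operatorname{dist}(X,\mathcal X)\le 2\sqrt{nK}\;r_{\rm DC}(X).
$$

**Theorem 2 (Exact penalization).** *The global minimizers of (1) and (3) coincide whenever $\tau>2K\sqrt n\,\|A\|_2^2$.*

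These results imply Theorems 1 and 2 of [3], whose constants are larger by the factor $4K$.

## 3. The Proposed Proof

In this section, we first prove Theorem 1 and then deduce Theorem 2.

### 3.1. Proof of the Error Bound

Set $v=X^\top\mathbf 1_n$. Since $X\in\mathcal F$, we have

$$
Xv=\mathbf 1_n,\qquad \|v\|=\|Xv\|=\sqrt n. \tag{4}
$$

Mark $n$ entries of $X$ of largest absolute value, breaking ties arbitrarily. Let $P$ be the $0$–$1$ matrix of the marked positions, and let $E$ be $X$ with its marked entries set to zero. Then $\|E\|\le\|E\|_1=r_{\rm DC}(X)$. Every matrix in $\mathcal F$ has norm $\sqrt K$, so $\operatorname{dist}(X,\mathcal X)\le2\sqrt K$. We may therefore assume that $\|E\|<1/\sqrt n$.

*The marks form a partition.* Each column of $X$ has norm $1$. By (4) and the Cauchy–Schwarz inequality, each row has norm at least $1/\sqrt n$. Both numbers exceed $\|E\|$, so every row and every column contains a mark. There are only $n$ marks, so $P$ is an assignment matrix. Define $U\in\mathcal X$ by (2), choosing the signs so that $c_j:=\langle x_j,u_j\rangle\in[0,1]$.

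*This partition is close to $X$.* If $(i,j)$ is the only mark in row $i$, then row $i$ of $Xv=\mathbf 1_n$ reads $v_jX_{ij}+(Ev)_i=1$. Hence

$$
P_{ij}-v_jX_{ij}=
\begin{cases}
(Ev)_i, & \text{if $(i,j)$ is marked},\\
-v_jE_{ij}, & \text{otherwise}.
\end{cases}
$$

The squared distance from $p_j$ to the line $\mathbb Rx_j$ is $\|p_j\|^2(1-c_j^2)$, and $v_jx_j$ lies on that line. Since $\|p_j\|\ge1$, we obtain

$$
\begin{aligned}
\|x_j-u_j\|^2=2(1-c_j)&\le2\|p_j\|^2(1-c_j^2)\\
&\le2\|p_j-v_jx_j\|^2
=2v_j^2\|e_j\|^2+2\sum_{i:\,P_{ij}=1}(Ev)_i^2 .
\end{aligned}\tag{5}
$$

Summing over $j$ and using $\|v\|^2=n$ gives

$$
\|X-U\|^2\le2n\|E\|^2+2\|Ev\|^2\le4n\|E\|^2 .
$$

Thus $\operatorname{dist}(X,\mathcal X)\le2\sqrt n\,r_{\rm DC}(X)$ in this case, and Theorem 1 follows. ∎

### 3.2. Proof of Exact Penalization

As in [3], we apply the classical exact penalty argument (see, e.g., [6, Section 2]), which we include for completeness. The symmetric matrix $N=AA^\top-\frac12\|A\|_2^2I_n$ satisfies $\|N\|_2\le\frac12\|A\|_2^2$. Any $X,U\in\mathcal F$ have $\|X\|=\|U\|=\sqrt K$, so

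$$
f_{\rm km}(U)-f_{\rm km}(X)=\langle N(X+U),X-U\rangle\le\sqrt K\,\|A\|_2^2\,\|X-U\|.
$$

Let $X\in\mathcal F\setminus\mathcal X$, and let $U$ be a point of $\mathcal X$ nearest to $X$. Then $r_{\rm DC}(X)>0=r_{\rm DC}(U)$, and Theorem 1 gives

$$
f_{\rm km}(U)\le f_{\rm km}(X)+2K\sqrt n\,\|A\|_2^2\,r_{\rm DC}(X)<f_{\rm km}(X)+\tau\,r_{\rm DC}(X).
$$

So in (3), every point outside $\mathcal X$ is strictly worse than some point of $\mathcal X$. The objectives of (1) and (3) agree on $\mathcal X$, which proves Theorem 2. ∎

## 4. The Order of the Constant

The proofs above are complete and do not depend on this section. The factor $\sqrt K$ in Theorem 1 arose only from the diameter of $\mathcal F$. We now remove it and show that the factor $\sqrt n$ has to stay.

**Theorem 3 (Order of the constant).** *Let $n\ge K\ge2$, and let $\kappa$ be the least number such that $\operatorname{dist}(X,\mathcal X)\le\kappa\,r_{\rm DC}(X)$ for all $X\in\mathcal F$. Then*

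$$
\sqrt{(n-K+2)/8}\ \le\ \kappa\ \le\ \sqrt{6n}.
$$

*In particular, $\sqrt n/4\le\kappa\le\sqrt{6n}$ when $n\ge2K$.*

### 4.1. Upper Bound

Define $v$, $P$, and $E$ as in Section 3.1, now with no assumption on $\|E\|$. Let $I$ and $J$ be the sets of rows and columns, respectively, that contain no mark. Then

$$
(Ev)_i=1\quad(i\in I),\qquad \|e_j\|=1\quad(j\in J). \tag{6}
$$

Call row $i$ *crowded* if it contains $m_i\ge2$ marks. There are $n$ marks and $n$ rows, so the numbers $m_i-1$ sum to $|I|$ over the crowded rows. These rows therefore contain at most $2|I|$ marks.

We turn $P$ into an assignment matrix $Q$ in two stages.

1. Keep one mark in each crowded row. Move the other $|I|$ marks of these rows, each within its column, to distinct rows of $I$. Every row now has exactly one mark, and the empty columns are still those in $J$.
2. For each $j\in J$ in turn, take a mark from a column that has at least two, and move it within its row to column $j$. Such a column exists because $n\ge K$.

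Define $U\in\mathcal X$ from $Q$ as in (2), with $\langle x_j,u_j\rangle\ge0$ for all $j$. Call a column *bad* if it originally had a mark in a crowded row, or if it gains or loses a mark in the second stage. There are at most $2|I|+2|J|$ bad columns, and each satisfies $\|x_j-u_j\|^2\le2$.

Any other column lies outside $J$ and is the same in $P$ and $Q$, and each of its marks is alone in its row of $P$. Hence (5) holds for it. Summing over all columns, and then using (6) and $2n\ge4$, we get

$$
\begin{aligned}
\|X-U\|^2&\le2n\sum_{j\notin J}\|e_j\|^2+2\sum_{i\notin I}(Ev)_i^2+4|I|+4|J|\\
&\le2n\|E\|^2+4\|Ev\|^2\le6n\,r_{\rm DC}(X)^2 .
\end{aligned}
$$

Thus $\kappa\le\sqrt{6n}$. ∎

### 4.2. Lower Bound

Put $m=n-K+2$, and let $B\in\mathbb R^{m\times2}$ have columns $(1,-1,0,\ldots,0)^\top/\sqrt2$ and $\mathbf 1_m/\sqrt m$. The block diagonal matrix $X=\operatorname{diag}(B,I_{K-2})$ has orthonormal columns whose span contains $\mathbf 1_n$, so $X\in\mathcal F$. It has $n+2$ nonzero entries, and the two smallest in magnitude give $r_{\rm DC}(X)=2/\sqrt m$.

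Any $U\in\mathcal X$ has exactly one nonzero entry in each row. The equation $UU^\top\mathbf 1_n=\mathbf 1_n$ then forces every nonzero entry of $u_1$ to equal $1/(u_1^\top\mathbf 1_n)$. So $u_1$ does not take both signs, and $\|X-U\|\ge\|x_1-u_1\|\ge1/\sqrt2$. Thus $\kappa\ge\sqrt{m/8}$. ∎

In summary, the error bound of [3] follows from marking the $n$ largest entries of $X$ and reading the equation $Xv=\mathbf 1_n$ row by row. The same estimate gives the constant $\sqrt{6n}$, with which the argument of Section 3.2 shows that the DC penalty is exact for every $\tau>\sqrt{6nK}\,\|A\|_2^2$.
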